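# Tournament sample splitting for subgroup analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sample splitting protects a randomization test by moving units, one at a time and irreversibly, from testing to estimation. A unit moved early is lost to the test even if it belongs to the subgroup of interest. We ask whether such units can be put back: can a subgroup be learned from a trial and then analysed, with all of its members, exactly as if it had been prespecified? The rules with this property are tournaments that compare each pair of candidate subgroups on the units belonging to neither. We construct such a tournament for half-spaces. It is valid in finite samples for arbitrary potential outcomes. In a Gaussian linear model, it learns the best subgroup of population share $\pi<1/2$ at the parametric rate, with effective sample size arbitrarily close to $(1-\pi)n$. No valid rule does better, and the rate is unattainable for $\pi>1/2$. Putting units back is essential. With $d$ covariates and signal-to-noise ratio $(n/d)^\gamma$, a sequential rule that leaves its subgroup unopened has limiting correlation at most $\sqrt\gamma$ with the best direction, while the tournament's correlation tends to one.

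## 1 Introduction

### 1.1 Learning a subgroup and testing it in one trial

When a subgroup is chosen for its large estimated effect, the usual analysis of that subgroup is biased. Sample splitting removes the bias, at the cost of dividing the trial between selection and inference (Cox, 1975).

Zhang and Gao (2025) reduce this cost with AdaSplit, which chooses the split adaptively. Their power analysis identifies an ideal inference fold. For small effects, it consists approximately of the units whose conditional average treatment effect (CATE) exceeds a threshold. AdaSplit approaches this fold by revealing assignments one at a time. Its first choices are made before the CATE has been learned, so it spends some of the units that it would later prefer to keep.

Their validity proof, however, never uses the order of these choices. It only uses an invariance: changing the held-out assignments would not change the split. This leaves room for a rule that reads every unit and then returns a subgroup whose members had no influence on the answer. We study how much such a rule can learn.

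### 1.2 Our contributions

Section 2 shows that the valid selection rules are exactly the tournaments described in the abstract. The main work is to find a tournament that has a winner and whose winner is accurate. Section 3 does this for half-spaces of population share $\pi$, and proves three things.

1. **A whole subgroup can be learned efficiently.** For $\pi<1/2$, a least-squares tournament is asymptotically as accurate as a separate trial of nearly $(1-\pi)n$ units (Theorem 2). For small subgroups, its direction is close to the full-data estimate however weak the signal (Theorem 3).
2. **The constants $1-\pi$ and $1/2$ are sharp** over all valid rules (Theorem 4).
3. **Sequential rules fall far short.** Their squared correlation with the best direction grows only logarithmically in the signal strength. At any bounded signal-to-noise ratio they achieve no positive correlation, even if they may discard $o(n)$ members of the subgroup (Theorem 5).

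### 1.3 Related work

Three lines of work bear on these results.

The first concerns selected subgroups. Guo and He (2021), Andrews et al. (2024) and León and Anderson (2026) select with all the data and then adjust the inference. Zheng and Zhang (2026) avoid splitting in tests of sharp nulls by estimating effects, up to sign, from outcomes alone. Besides AdaSplit, the closest work is chiseling (Cheng et al., 2025). It shrinks a region using only the data outside it, so that the units inside remain an undistorted sample. We obtain the same guarantee by a procedure whose steps are reversible. Theorem 5 covers both chiseling and AdaSplit.

The second concerns invariance without a sequential description. Our invariance is a form of missingness at random (Rubin, 1976), and Gill et al. (1997) showed that such mechanisms need not be sequential. In query complexity, this is the distinction between subcube partitions and decision trees, which has been quantified using specially built Boolean functions (Kothari et al., 2015; Göös et al., 2015). Theorem 1 restates the standard fact that disjoint subcubes conflict on a coordinate fixed by both, a fact used constructively by Göös (2015). Our contribution is the construction in Section 3, its optimality, and the separation for an ordinary regression problem.

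The third is estimation by pairwise tests (Birgé, 2006; Lugosi and Mendelson, 2020). We borrow the tournament format from that literature, where its purpose is robustness.

### 1.4 Notation & assumptions

Unit $i\in[n]$ has covariates $X_i\in\mathbb R^d$, potential outcomes $Y_i(0),Y_i(1)$, and assignment $Z_i$. We call $D_i=(Y_i,Z_i)$ its *record*. For a prespecified function $\mu$, define
$$R_i=\frac{Y_i-\mu(X_i)}{Z_i-1/2}.$$
Validity needs only the first assumption below. The second is used to measure accuracy.

**Assumption 1.** Given the covariates and potential outcomes, the $Z_i$ are i.i.d. Bern$(1/2)$, and $Y_i=Y_i(Z_i)$.

**Assumption 2.** The outcomes satisfy $Y_i=\mu(X_i)+(Z_i-1/2)X_i^\top\beta+\epsilon_i$, where all $X_i\sim\mathcal N(0,I_d)$, $\epsilon_i\sim\mathcal N(0,1/4)$ and $Z_i$ are independent. Limits are taken as $d\to\infty$ with $d^3\le n$.

Under Assumption 2, $R_i=X_i^\top\beta+\xi_i$ with standard normal errors. Write $\theta^*=\beta/\|\beta\|$ and define the signal-to-noise ratio $\kappa=n\|\beta\|^2/d$, which may vary with $n$. Some results instead specify $\kappa$ through the prior
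$$\beta\sim\mathcal N(0,\kappa I_d/n),\tag{1}$$
under which $n\|\beta\|^2/d=(1+o_{\mathbb P}(1))\kappa$. We abbreviate "with probability tending to one" to w.h.p.

## 2 Valid selection of subgroups

### 2.1 Valid rules

In this section the covariates and any auxiliary randomness are held fixed. Let $\mathcal A$ be a set of candidates, where candidate $a$ has members $\mathcal S_a\subseteq[n]$. It includes a default $a_0$ with no members. A *rule* $\hat a$ maps the records to a candidate.

Call the rule **valid** if, for all potential outcomes, the assignments in $\mathcal S_{\hat a}$ are i.i.d. Bern$(1/2)$ conditional on $\hat a$ and the assignments outside $\mathcal S_{\hat a}$.

A valid rule permits every design-based analysis of a prespecified subgroup. The average of $R_j$ over $\mathcal S_{\hat a}$ is conditionally unbiased for the average effect among its members. Randomization tests keep their usual reference distribution, and tests on disjoint parts of $\mathcal S_{\hat a}$ are conditionally independent.

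### 2.2 Valid rules are tournaments

A *tournament* assigns a match to each pair $a\ne b$. The match ends in a win for one side or a draw, and it depends only on the records outside $\mathcal S_a\cup\mathcal S_b$. The tournament reports the candidate that wins all its matches, or $a_0$ if there is none.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) The rule $\hat a$ is valid.*

*(b) If $\hat a(D)=a$ and $D'$ agrees with $D$ outside $\mathcal S_a$, then $\hat a(D')=a$.*

*(c) The rule $\hat a$ is the report of a tournament.*

The winner's members may take part in matches between other candidates. Those matches can guide a search, but they cannot change who wins.

For finite families, a linear program handles the case of no winner. The construction is the essential set of Dutta and Laslier (1999). Let $T_{ab}=-T_{ba}$ be a score computed outside $\mathcal S_a\cup\mathcal S_b$. By Tucker (1956), there is a probability vector $p$ such that $y_b:=\sum_a p_aT_{ab}\ge0$ and $p_b+y_b>0$ for every $b$.

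**Proposition 1.** *All such vectors have the same support $E$. Reporting $E$, with the subgroup $\bigcap_{a\in E}\mathcal S_a$, is a valid rule. If $T_{ab}>0$ for all $b\neq a$, then $E=\{a\}$.*

## 3 Tournament sample splitting

We now take the candidates to be unit vectors $\theta$, with
$$\mathcal S_\theta=\{i:X_i^\top\theta>c\},\qquad \pi=1-\Phi(c),$$
for a fixed $c$. The default is coded as $\hat\theta=0$. Under Assumption 2, each half-space has population share $\pi$, and its average effect is a positive multiple of $\theta^\top\beta$. The best candidate is therefore $\theta^*$.

### 3.1 Algorithm and validity

Let $\pi<1/2$ and $0<\delta<c$. Fix a nonincreasing $C^2$ function $w_0$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$, and put $w(u)=w_0((u-c)/\delta)$. Each match fits a weighted R-learner (Nie and Wager, 2021):
$$\hat\beta(\theta,\theta')=\arg\min_{b}\sum_{i=1}^n w(X_i^\top\theta)\,w(X_i^\top\theta')\,(R_i-X_i^\top b)^2,\tag{2}$$
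taking the solution of minimum norm if necessary. Direction $\theta$ beats $\theta'$ when
$$(\theta-\theta')^\top\hat\beta(\theta,\theta')>0.$$
Every direction beats the default. Members of either subgroup have weight zero in (2), so this rule is valid by Theorem 1.

To find the winner, we iterate
$$\theta\leftarrow\hat\beta(\theta,\theta)/\|\hat\beta(\theta,\theta)\|.\tag{3}$$
Each step fits the CATE outside the current subgroup and then redraws the subgroup. Units move between the two folds in both directions.

The rule also supports inference about the population.

**Proposition 2.** *Suppose the triples $O_i=(X_i,Y_i,Z_i)$ are i.i.d. from any distribution. Given $\hat\theta$, $\mathcal S_{\hat\theta}$ and the triples outside $\mathcal S_{\hat\theta}$, the triples inside are i.i.d. from that distribution conditioned on $\{x:x^\top\hat\theta>c\}$.*

### 3.2 Accuracy of the tournament

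The following lemma explains why a winner should exist.

**Lemma 1.** *Let $(\Theta,\rho)$ be a nonempty complete metric space. Let $F:\Theta^2\to\Theta$ be symmetric and $\ell$-Lipschitz in each argument, with $\ell<1/2$. Say that $a$ beats $b$ if $F(a,b)$ is strictly closer to $a$ than to $b$. Then $a\mapsto F(a,a)$ is a contraction, and its fixed point beats every other point.*

We apply it with $F=\hat\beta/\|\hat\beta\|$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, with $\pi<1/2$. There is a constant $K=K(c,\delta,w_0)$ with the following properties.*

*(a) If $\kappa\ge K$, then w.h.p. the tournament has a winner, iteration (3) converges to it geometrically from every start, and $\|\hat\theta-\theta^*\|^2\le K/\kappa$.*

*(b) If $\kappa\to\infty$, then with $G\sim\mathcal N(0,1)$,*
$$\kappa\|\hat\theta-\theta^*\|^2\ \xrightarrow{\ \mathbb P\ }\ v_\delta:=\frac{\mathbb E\,w(G)^4}{[\mathbb E\,w(G)^2]^2}\le\frac1{\Phi(c-\delta)}.$$

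For the full-data least-squares direction $\hat\theta_{\rm LS}$, the corresponding limit is $1$. The bound in (b) tends to $1/(1-\pi)$ as $\delta\to0$. The tournament thus extracts almost all the information outside a subgroup whose location it did not know in advance.

For weak signals, we measure accuracy by correlation. Under (1) with $\kappa d\to\infty$, Appendix A.4 shows that every estimator in the unit ball satisfies
$$\hat\theta^\top\theta^*=\sqrt{\frac{\kappa}{1+\kappa}}\,\big\{\hat\theta^\top\hat\theta_{\rm LS}+o_{\mathbb P}(1)\big\}.\tag{4}$$
The best correlation without any validity constraint is therefore $\sqrt{\kappa/(1+\kappa)}$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold.*

*(a) For every $\varepsilon\in(0,1)$ there is $\pi_0>0$ such that the following holds for fixed $\pi\le\pi_0$ and $\delta=1$. Uniformly in $\beta$, w.h.p. the tournament has a winner and $\|\hat\theta-\hat\theta_{\rm LS}\|\le\varepsilon$. Under (1) with $\kappa d\to\infty$, w.h.p.*
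$$\hat\theta^\top\theta^*\ge(1-\varepsilon)\sqrt{\kappa/(1+\kappa)}.$$

*(b) For every $\pi<1/2$, $\delta\in(0,c)$ and $\bar\kappa<\infty$, there is a constant $h$ with the following property. Add $h\sqrt{d/n}\,e_1$ to every fit (2), where $e_1$ is the first coordinate vector. Under (1) with $\kappa\le\bar\kappa$ and $\kappa d\to\infty$, w.h.p. the resulting tournament has a winner and $\hat\theta^\top\theta^*\ge\sqrt\kappa/(3h)$.*

For comparison, consider a random split that learns from a fraction $f$ of the trial. As $\kappa\to0$, its correlation is at most about $\sqrt{f\kappa}$, and it tests a fraction $1-f$ of the subgroup. Its ratio of effect to standard error carries the factor $\sqrt{f(1-f)}\le1/2$. For small subgroups, part (a) replaces this factor by $1-\varepsilon$.

### 3.3 Optimality among valid rules

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and let $\hat\theta$ be any valid rule.*

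*(a) If $\pi<1/2$, then under (1),*
$$\|\hat\theta-\theta^*\|^2\ge\frac{1-o_{\mathbb P}(1)}{1+(1-\pi)\kappa}.$$

*(b) If $\pi>1/2$, then for every $n$, $d$ and $\beta_0\ne0$, at least one of $\beta=\pm\beta_0$ gives*
$$\mathbb P\Big\{\|\hat\theta-\theta^*\|\ge\min\big(1,\,|c|/\max_i\|X_i\|\big)\Big\}\ge\frac12 .$$

Part (a) matches Theorem 2(b) as $\delta\to0$. Part (b) gives an error of order at least $(d+\log n)^{-1/2}$ however strong the signal is. For fixed $\|\beta\|$, this is much larger than the parametric rate $\sqrt{d/n}$. The reason for the threshold is that nearly opposite half-spaces with $\pi>1/2$ cover the sample, leaving no units to decide their match.

### 3.4 Limits of sequential splitting

A *sequential rule* sees all the covariates and opens records one at a time. Its choices, its decision to stop, and its report $\hat\theta$ depend only on what it has seen and on auxiliary randomness. We say that it *spoils* the opened units that belong to $\mathcal S_{\hat\theta}$. A sequential rule that never spoils a unit is valid. The next result also allows it to spoil some units and drop them from the analysis.

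**Theorem 5.** *Suppose Assumptions 1 and 2 and the prior (1) hold, with $\log n=o(d)$. Let $s=o(n)$ be a nonnegative integer, put $N=n/(d+s)$, and fix $\gamma\in(0,1)$.*

*(a) If $\kappa\le N^\gamma$, every sequential rule that w.h.p. spoils at most $s$ units satisfies*
$$\hat\theta^\top\theta^*\le\sqrt\gamma+o_{\mathbb P}(1).$$
*If also $\kappa^2d/n\to0$, the same holds for rules that see all outcomes from the start, as AdaSplit does.*

*(b) If $\kappa=N^\gamma$ and $s\ge d$, then for every $0<\rho<\sqrt\gamma$, some such rule has $\hat\theta^\top\theta^*\to\rho$ in probability.*

For example, take $d=n^{1/3}$ and $\kappa=n^{1/3}$. A sequential rule that spoils no unit misses the best direction by at least $45^\circ$ in the limit. The tournament misses it by $O_{\mathbb P}(n^{-1/6})$.

If $\kappa$ is a large constant, then $\gamma$ may be taken arbitrarily small. Sequential rules that spoil $o(n)$ units then do no better in the limit than a random guess, while the tournament has correlation $1-O(1/\kappa)$.

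## 4 Discussion

Invariance permits much more than sequential revelation can deliver. Several questions remain.

**Computation.** Iteration (3) costs one regression per step. The model-free guarantee also requires checking that its limit wins every match, and we do not know how to do this in time polynomial in $d$. Without the check, we only know that the iteration agrees w.h.p. with a valid rule under the conditions of Theorem 2 or 3. For finite families, the rule in Proposition 1 takes time polynomial in the number of candidates.

**Scope of the separation.** Theorem 5 concerns rules that leave almost all of a half-space intact. It does not imply low power for AdaSplit or chiseling when they may give up a constant fraction of the subgroup or report an irregular region.

**Sharper and broader results.** Our accuracy results assume a linear CATE, a known $\mu$ and $d^3\le n$. We have not computed $K$ or $\pi_0$, or studied the method numerically. The boundary $\pi=1/2$ is open, as is the exact optimum when both $\pi$ and $\kappa$ are fixed.

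## Appendix A Technical proofs

We use standard Gaussian and empirical-process inequalities from Vershynin (2018). We also use Anderson's inequality: adding a fixed vector to a centred Gaussian vector makes its norm stochastically larger.

### A.1 Proofs of Theorem 1, Propositions 1 and 2, and Lemma 1

**Theorem 1.** (b)⇒(a). Fix the potential outcomes and the assignments outside $\mathcal S_a$. The event $\hat a=a$ holds for all values of $Z_{\mathcal S_a}$ or for none. Conditioning on it therefore leaves their law unchanged.

(a)⇒(b). Let $\hat a(D)=a$ and $i\in\mathcal S_a$. Form $D'$ by flipping $Z_i$ and replacing $Y_i$ with any value. A single table of potential outcomes generates both $D$ and $D'$. Validity gives $D'$ positive probability conditional on $\hat a=a$, so $\hat a(D')=a$. At most two such moves make any change to $D_i$. Repeat for each $i\in\mathcal S_a$.

(c)⇒(b). None of the winner's matches uses its members. For $a_0$ there is nothing to prove.

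(b)⇒(c). Declare that $a$ beats $b$ if the records outside $\mathcal S_a\cup\mathcal S_b$ can be completed to a data set on which the rule reports $a$. Suppose that each beats the other. Take the records in $\mathcal S_b\setminus\mathcal S_a$ from the completion for $a$, and all other records from the completion for $b$. By (b), the rule reports both $a$ and $b$ on this data set, which is impossible. So the matches are well defined, and $\hat a(D)$ wins all its matches because $D$ itself is a completion. ∎

**Proposition 1.** Let $(p,y)$ and $(p',y')$ be two solutions. The numbers $y^\top p'=p^\top Tp'$ and $y'^\top p=-p^\top Tp'$ are nonnegative, so both vanish. If $p'_b>0$, then $y_b=0$ and hence $p_b>0$. By symmetry the supports agree.

Changing records in $\bigcap_{a\in E}\mathcal S_a$ leaves the rows of $T$ indexed by $E$ unchanged. The same $p$ remains a solution, and Theorem 1(b) applies. For the last claim, take $p$ to be the point mass at $a$. ∎

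**Proposition 2.** Fix a nonempty $J\subseteq[n]$. Let $\theta_J$ be the winner, if any, of the tournament run on the units outside $J$. Adding or deleting units in the half-space of $\theta$ changes none of the matches of $\theta$. Thus $\mathcal S_{\hat\theta}=J$ exactly when $\theta_J$ exists and its half-space contains all units of $J$ and no others. In that case $\hat\theta=\theta_J$. Given $O_{J^c}$, this event is either empty or the product event $\bigcap_{j\in J}\{X_j^\top\theta_J>c\}$. The claim follows. ∎

**Lemma 1.** The map $a\mapsto F(a,a)$ is $2\ell$-Lipschitz, so it has a unique fixed point $a$. For $b\ne a$,
$$\rho(F(a,b),a)\le\ell\rho(a,b)<(1-\ell)\rho(a,b)\le\rho(F(a,b),b).\qquad∎$$

### A.2 Uniform bounds for the matches

Let $\mathbb B$ be the unit ball in $\mathbb R^d$ and $X$ the $n\times d$ design matrix. For $t=(\theta,\theta')\in\mathbb B^2$, write
$$w_i(t)=w(X_i^\top\theta)w(X_i^\top\theta'),\qquad W(t)=\operatorname{diag}(w_i(t)),\qquad \Sigma(t)=n^{-1}X^\top W(t)X.$$

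**Lemma 2.** *Let $p=2\Phi(c-\delta)-1>0$. The following hold w.h.p.*

*(i) For an absolute constant $C$, we have $n^{-1}\sum_i(X_i^\top e)^6\le C$ for all $e\in\mathbb B$.*

*(ii) Uniformly over intersections of at most three half-spaces, sample proportions differ from probabilities by $o(1)$.*

*(iii) $\Sigma(t)\succeq(p^3/16)I_d$ for all $t\in\mathbb B^2$.*

*Proof.* Chevet's inequality gives $\mathbb E\sup_{e\in\mathbb B}\|Xe\|_6\le C(n^{1/6}+\sqrt d)$. This supremum is 1-Lipschitz in $X$, and $\sqrt d\le n^{1/6}$, so Gaussian concentration gives (i). The class in (ii) has VC dimension $O(d)=o(n)$.

For (iii), let $e$ be a unit vector. The set where $x^\top\theta\le c-\delta$, $x^\top\theta'\le c-\delta$ and $|x^\top e|\ge p/2$ has probability at least $p/2$. By (ii), it contains at least $pn/4$ units, each with weight one. ∎

**Lemma 3.** *Let $f$ be an $L$-Lipschitz map into $\mathbb R^n$ from a product of at most four unit balls of total dimension at most $5d$. Suppose $\|f\|\le\eta\le L$. For $\xi\sim\mathcal N(0,I_n)$, with probability at least $1-e^{-d}$,*
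$$\sup\xi^\top f\le C\eta\sqrt{d\,\{1+\log(L/\eta)\}}.$$

*Proof.* At scale $u\le\eta$, the image of $f$ has covering number at most $(CL/u)^{5d}$. Dudley's inequality bounds the expected supremum by the stated quantity. Gaussian concentration adds at most $\eta\sqrt{2d}$. ∎

Condition on a design satisfying Lemma 2. Then
$$\hat\beta(t)=\beta+n^{-1/2}A(t)^\top\xi,\qquad A(t)=n^{-1/2}W(t)X\,\Sigma(t)^{-1}.$$
For $z=(z_1,z_2)$ in the unit ball of $\mathbb R^{2d}$, we have $|\partial_zw_i(t)|\le C(|X_i^\top z_1|+|X_i^\top z_2|)$. Second derivatives are bounded by products of two such factors.

Let $\partial^j$ denote a directional derivative of order $j\le2$, and let $e,e'\in\mathbb B$. Then:

- $n^{-1}\|\partial^jW(t)Xe\|^2$ is bounded by sample averages of products of $2j+2\le6$ absolute linear forms in $X_i$;
- $|e^\top\partial^j\Sigma(t)e'|$ is bounded by such averages with $j+2\le4$ factors.

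Hölder's inequality and Lemma 2(i) bound all these averages by constants. With Lemma 2(iii) and the product rule, $A$ and its first two derivatives have bounded operator norms.

Apply Lemma 3 to $(t,e)\mapsto A(t)e$ and to $(t,z,e)\mapsto\partial_zA(t)e$. Since $\mathbb B^2$ is convex, there is a constant $K_1$ such that w.h.p.
$$\sup_t\|\hat\beta(t)-\beta\|\le K_1\sqrt{d/n},\qquad \operatorname{Lip}(\hat\beta)\le K_1\sqrt{d/n}.\tag{5}$$
This event depends only on $(X,\xi)$.

### A.3 Proof of Theorem 2

(a) Take $K=16K_1^2$. On (5), we have $\|\hat\beta(t)\|\ge\frac34\|\beta\|$. The map $x\mapsto x/\|x\|$ is $r^{-1}$-Lipschitz on $\{\|x\|\ge r\}$. Hence $F=\hat\beta/\|\hat\beta\|$ is $\ell$-Lipschitz and lies within $\ell$ of $\theta^*$, where
$$\ell=\frac{4K_1}{3\sqrt\kappa}\le\frac13.$$
For unit vectors, $F$ is closer to $\theta$ than to $\theta'$ exactly when $(\theta-\theta')^\top\hat\beta>0$. Lemma 1 on the sphere proves the claim.

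(b) By (a),
$$\|\hat\theta-F(\theta^*,\theta^*)\|\le2\ell\|\hat\theta-\theta^*\|=O_{\mathbb P}(1/\kappa).$$
Put $\Delta=\hat\beta(\theta^*,\theta^*)-\beta$ and $M_j=n^{-1}\sum_iw(X_i^\top\theta^*)^jX_iX_i^\top$. Given $X$, the vector $\Delta$ is centred Gaussian with covariance $n^{-1}M_2^{-1}M_4M_2^{-1}$.

Sub-Gaussian covariance concentration gives $\|M_j-\mathbb EM_j\|_{\rm op}=o_{\mathbb P}(1)$. The matrix $\mathbb EM_j$ has a fixed positive eigenvalue along $\theta^*$, and it acts as the scalar $\mathbb Ew(G)^j$ on the orthogonal complement. Let $P$ project onto that complement. Chebyshev's inequality gives $\|P\Delta\|^2=(v_\delta+o_{\mathbb P}(1))d/n$. Finally,
$$F(\theta^*,\theta^*)-\theta^*=P\Delta/\|\beta\|+O_{\mathbb P}(1/\kappa),$$
which proves the limit. The bound on $v_\delta$ follows from $w^4\le w^2$ and $\mathbb Ew(G)^2\ge\Phi(c-\delta)$. ∎

### A.4 Proof of Theorem 3

**Identity (4).** Let $\Sigma_0=X^\top X/n$, so that $\|\Sigma_0-I_d\|_{\rm op}=o_{\mathbb P}(1)$. Under (1), the posterior of $\beta$ given all the data has covariance at most $\kappa I_d/n$. Its mean is
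$$(\Sigma_0+I_d/\kappa)^{-1}\Sigma_0\hat\beta_{\rm LS}=\frac{\kappa}{1+\kappa}\{I_d+o_{\mathbb P}(1)\}\hat\beta_{\rm LS}.$$
Thus $\hat\theta^\top\beta$ differs from its posterior mean by $O_{\mathbb P}(\sqrt{\kappa/n})$. Also $\|\hat\beta_{\rm LS}\|^2=(1+o_{\mathbb P}(1))(1+\kappa)d/n$. Dividing by $\|\beta\|$ gives (4) with an extra term $O_{\mathbb P}(d^{-1/2})$, which is absorbed because $\kappa d\to\infty$.

**Part (a).** For $\delta=1$ and $c\ge2$, the constants in Appendix A.2 can be chosen independently of $c$. Both $w_i(t)-1$ and $\partial_zw_i(t)$ vanish unless $X_i^\top\theta>c-1$ or $X_i^\top\theta'>c-1$. By Lemma 2(ii), such units form a fraction at most $q_0=3\{1-\Phi(c-1)\}$, uniformly in $t$.

By Hölder's inequality, these units contribute at most $Cq_0^{1/3}$ to a sample average of products of at most four linear forms. With $A_0=n^{-1/2}X\Sigma_0^{-1}$, it follows that
$$\|A(t)-A_0\|_{\rm op}+\|\partial_zA(t)\|_{\rm op}\le Cq_0^{1/6}.$$
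Lemma 3 now gives, w.h.p.,
$$\sup_t\|\hat\beta(t)-\hat\beta_{\rm LS}\|\le\eta_c\sqrt{d/n},\qquad\operatorname{Lip}(\hat\beta)\le\eta_c\sqrt{d/n},$$
where $\eta_c\to0$ as $c\to\infty$.

By Anderson's inequality, $\|\hat\beta_{\rm LS}\|\ge\frac12\sqrt{d/n}$ w.h.p., uniformly in $\beta$. So the Lipschitz constant of $F$ and its distance from $\hat\theta_{\rm LS}$ are both at most $\eta_c/(1/2-\eta_c)$. For large $c$, Lemma 1 gives the first claim. The second follows from (4) and $\hat\theta^\top\hat\theta_{\rm LS}\ge1-\varepsilon^2/2$.

**Part (b).** Put $B(t)=\sqrt{n/d}\,\hat\beta(t)$. By (5), w.h.p. its norm and Lipschitz constant are bounded by constants that do not depend on $h$. For large $h$, the normalization of $e_1+B(t)/h$ is $O(1/h)$-Lipschitz and lies within $O(1/h)$ of $e_1$. Lemma 1 gives a winner, and expanding the normalization gives
$$\hat\theta=e_1+h^{-1}(I_d-e_1e_1^\top)B(e_1,e_1)+O(h^{-2}).$$

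Under (1), $\hat\theta_{\rm LS}$ is uniform on the sphere, so $e_1^\top\hat\theta_{\rm LS}=o_{\mathbb P}(1)$. Given $X$, the difference $\hat\beta(e_1,e_1)-\hat\beta_{\rm LS}$ is centred Gaussian with covariance of norm $O(1/n)$. It is independent of $\hat\beta_{\rm LS}$ because $\{A(e_1,e_1)-A_0\}^\top X=0$. Hence
$$B(e_1,e_1)^\top\hat\theta_{\rm LS}=\sqrt{1+\kappa}+o_{\mathbb P}(1).$$
For large $h$, this gives $\hat\theta^\top\hat\theta_{\rm LS}\ge\sqrt{1+\kappa}/(2h)$ w.h.p. Now apply (4). ∎

### A.5 Proof of Theorem 4

(a) The bound is trivial when $\hat\theta=0$, so assume otherwise. Let $\mathcal I=[n]\setminus\mathcal S_{\hat\theta}$, and condition on the covariates and auxiliary randomness. By Theorem 1(b), the event $\{\mathcal I=I\}$ and the value of $\hat\theta$ on it are functions of $D_I$. The posterior of $\beta$ given $(\hat\theta,D_{\mathcal I})$ is therefore the same as if $\mathcal I$ were fixed. It is Gaussian with precision matrix
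$$\Omega=(n/\kappa)I_d+\sum_{i\in\mathcal I}X_iX_i^\top.$$

Lemma 2, with $\delta=c/2$, shows that $\Omega$ has bounded condition number w.h.p. and that $|\mathcal I|/n=1-\pi+o_{\mathbb P}(1)$. Since $\sum_i\big|\|X_i\|^2-d\big|=O_{\mathbb P}(n\sqrt d)$,
$$\operatorname{tr}\Omega=nd\,\{1/\kappa+1-\pi+o_{\mathbb P}(1)\}.$$

Let $P$ project onto the orthogonal complement of $\hat\theta$. By Anderson's inequality, $\|P\beta\|^2$ is conditionally stochastically larger than $\|P\Omega^{-1/2}\zeta\|^2$, where $\zeta\sim\mathcal N(0,I_d)$. The bounded condition number and Chebyshev's inequality make the latter $(1+o_{\mathbb P}(1))\operatorname{tr}\Omega^{-1}$. The claim follows from
$$\operatorname{tr}\Omega^{-1}\ge\frac{d^2}{\operatorname{tr}\Omega},\qquad\|\hat\theta-\theta^*\|^2\ge\frac{\|P\beta\|^2}{\|\beta\|^2}.$$

(b) Here $c<0$. Fix the covariates and auxiliary randomness. Put $u=\beta_0/\|\beta_0\|$ and $\varepsilon=\min(1,|c|/\max_i\|X_i\|)$. Suppose the rule can report both some $\theta$ with $\|\theta-u\|<\varepsilon$ and some $\theta'$ with $\|\theta'+u\|<\varepsilon$.

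These are distinct unit vectors, and $X_i^\top(\theta+\theta')>2c$ for every $i$. Thus $\mathcal S_\theta\cup\mathcal S_{\theta'}=[n]$. In the tournament given by Theorem 1, their match uses no records, so at most one of them can ever win it. This is a contradiction.

The rule therefore never reports a point in one of the two neighbourhoods. The covariates and auxiliary randomness have the same law under $\pm\beta_0$, so the two error probabilities sum to at least one. ∎

### A.6 Proof of Theorem 5

**Part (a).** We show that the rule excludes all good directions before it has learned which directions are good. Fix $\gamma'\in(\gamma,1)$ and set
$$q=d+s,\qquad m=\lfloor N^{1-\gamma'}\rfloor,\qquad k=4qm\le4nN^{-\gamma'}.$$
Let $I$ be the set of units opened in the first $k$ steps. If $|I|=k$, let $\Theta$ consist of $0$ and all unit vectors $\theta$ with $|\mathcal S_\theta\cap I|\le s$. If the rule stops earlier, let $\Theta=\{\hat\theta\}$. In either case $\hat\theta\in\Theta$ w.h.p. Write
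$$g=\beta/\sqrt{\kappa d/n}\sim\mathcal N(0,I_d/d),\qquad \Psi=\sup_{\theta\in\Theta}\theta^\top g.$$

Let $\mathbb P$ be the joint law of $X$, $\beta$ and everything the rule sees in the first $k$ steps. Let $\mathbb Q$ be the corresponding law when the outcomes are generated with zero effect. Under $\mathbb Q$, the vector $g$ is independent of $(X,I,\Theta)$.

*Step 1: a design event.* Since $\log n=o(d)$, w.h.p. $\|X_i\|^2/d=1+o(1)$ and $X_i^\top X_j/d=o(1)$ uniformly over $i\ne j$. An average $\bar X$ of $q$ specified covariate vectors satisfies $\mathbb P\{\|\bar X\|>1+x\}\le e^{-qx^2/2}$, because $q\ge d$. There are at most $(eN)^q$ such averages, so w.h.p. all of them satisfy
$$\|\bar X\|\le1+\sqrt{2\log N+4}.\tag{6}$$
Call the intersection of these events $\mathcal E$.

*Step 2: the bound under $\mathbb Q$.* Condition on $(X,I,\Theta)$, with $\mathcal E$ holding. All $o(1)$ terms below are uniform in this conditioning. If the rule stopped early, then $\Psi=O_{\mathbb Q}(d^{-1/2})$.

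Otherwise, divide $I$ into $4q$ blocks of size $m$. In each block, the Gaussian variables $X_i^\top g$ have variance $1+o(1)$, and their pairwise differences have variance $2+o(1)$. By the Sudakov–Fernique inequality and Gaussian concentration, their maximum is at least
$$H=(1-o(1))\sqrt{2(1-\gamma')\log N}$$
with probability $1-o(1)$. By Markov's inequality, w.h.p. at least $2q$ units of $I$ have $X_i^\top g\ge H$. Also $\|g\|=1+o(1)$ w.h.p.

Take any unit vector $\theta\in\Theta$. At least $q$ of these $2q$ units lie outside $\mathcal S_\theta$. The average $\bar X$ of $q$ of them satisfies $\bar X^\top\theta\le c$ and $\bar X^\top g\ge H$. In particular, $\|\bar X\|\to\infty$. By (6), the unit vector $u=\bar X/\|\bar X\|$ has
$$u^\top\theta\le o(1),\qquad u^\top g\ge\sqrt{1-\gamma'}-o(1).$$
Therefore
$$\theta^\top g\le(u^\top\theta)(u^\top g)+\sqrt{\|g\|^2-(u^\top g)^2}\le\sqrt{\gamma'}+o(1).$$

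In both cases the conditional median of $\Psi$ is at most $\sqrt{\gamma'}+o(1)$. Fix $\varepsilon>0$ and let $\mathcal B=\mathcal E\cap\{\Psi>\sqrt{\gamma'}+2\varepsilon\}$. Since $\Psi$ is 1-Lipschitz in $g$, Gaussian concentration gives, for large $n$,
$$\mathbb Q(\mathcal B)\le e^{-d\varepsilon^2/2}.\tag{7}$$

*Step 3: change of measure.* Write $\tau_i=X_i^\top\beta$. Given $(X,\beta)$, the records are independent. The chain rule for relative entropy, followed by Hölder's and Jensen's inequalities, gives for every $p>1$
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac12\mathbb E\sum_{i\in I}\tau_i^2\le k^{1-1/p}\big(n\,\mathbb E|\tau_1|^{2p}\big)^{1/p}\le C_p\,\kappa d\,(k/n)^{1-1/p}.\tag{8}$$
Choose $p$ with $\gamma'(1-1/p)>\gamma$. Then (8) is $o(d)$.

Now suppose the rule also sees all outcomes, and put $U_i=2\{Y_i-\mu(X_i)\}$. Given $(X,\beta)$, the likelihood ratio of $U_i$ is $e^{-\tau_i^2/2}\cosh(\tau_iU_i)$. Since $\log\cosh x\le x^2/2$, its relative entropy is at most $\tau_i^4/2$. The outcomes therefore contribute $O(\kappa^2d^2/n)=o(d)$ in total.

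Given the outcomes as well, the signs $2Z_i-1$ are independent with means $\tanh(\tau_iU_i)$. Opening unit $i$ thus contributes at most $\tau_i^2U_i^2$. Since $\kappa d/n\le1$, we have $\mathbb E|\tau_iU_i|^{2p}\le C_p(\kappa d/n)^p$, and the argument for (8) again gives $o(d)$.

In either setting, the data-processing inequality and (7) give
$$\mathbb P(\mathcal B)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log\{1/\mathbb Q(\mathcal B)\}}\to0.$$
Since $\hat\theta\in\Theta$ w.h.p. and $\theta^*=g/\|g\|$, letting $\varepsilon\downarrow0$ and $\gamma'\downarrow\gamma$ proves (a).

**Part (b).** Choose $\gamma'\in(\rho^2,\gamma)$. Open the $k=\lceil nN^{-\gamma'}\rceil$ units with the smallest first covariate. Their first covariates are at most $-(1-o_{\mathbb P}(1))\sqrt{2\gamma'\log N}$, and their other covariates remain independent standard normals.

Regress $R_i$ on $X_i$ over these units. Let $u\perp e_1$ be the normalized vector of the last $d-1$ coefficients. Since $k/d\to\infty$, these coefficients have squared error $O_{\mathbb P}(d/k)=o_{\mathbb P}(\kappa d/n)$. Also $e_1^\top\theta^*=o_{\mathbb P}(1)$, so $u^\top\theta^*\to1$ in probability. Report
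$$\hat\theta=\rho u+\sqrt{1-\rho^2}\,e_1,$$
which has $\hat\theta^\top\theta^*\to\rho$.

Apply the argument for (6) to the last $d-1$ covariates of the opened units, using subsets of size $s\ge d$. As $k/s\asymp N^{1-\gamma'}$, w.h.p. fewer than $s$ opened units have $X_i^\top u>(1+o(1))\sqrt{2(1-\gamma')\log N}$. Every other opened unit satisfies
$$X_i^\top\hat\theta\le\Big\{\rho\sqrt{1-\gamma'}-\sqrt{(1-\rho^2)\gamma'}+o_{\mathbb P}(1)\Big\}\sqrt{2\log N}.$$
This tends to $-\infty$ because $\rho^2<\gamma'$. So w.h.p. the rule spoils fewer than $s$ units. ∎
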